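# Sharp Integrability of Optimal Decisions in Smooth, Strongly Convex Stochastic Problems of Bolza Type

Claude

*Autonomous unpublished manuscript*

We ask in which spaces $\mathcal L^q$ the solution of a stochastic Bolza problem in discrete time can be bounded by its data, independently of the horizon. The Lagrangians are assumed finite and strongly convex, with Lipschitz gradients and condition number at most $\kappa$ in the variables (midpoint, velocity). The endpoint cost is convex and is least at the origin. An estimate uniform in the horizon, the time step, the dimension and the information pattern then holds if and only if $(\kappa-3)/(\kappa+1)<2/\sqrt{qq'}$, where $1/q+1/q'=1$. Thus bounded data give uniformly bounded decisions exactly when $\kappa<3$. For $\kappa>3$ the decisions obey a power tail bound, whose best exponent is $2(\kappa+1)/(\sqrt{\kappa-1}-\sqrt2)^2$. With unit step and $\kappa$ measured in the variables $(x_{t-1},\Delta x_t)$, the threshold for boundedness is $2+\sqrt5$.

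## 1. INTRODUCTION

Let $(\Omega,\mathcal A,\mu)$ be a probability space with a nest of σ-fields $\mathcal G_0\subset\dots\subset\mathcal G_T$. Let $\mathcal N$ be the space of essentially bounded $x=(x_0,\dots,x_T)$ such that $x_t:\Omega\to\mathbb R^n$ is $\mathcal G_t$-measurable. Rockafellar and Wets [10] introduced the problem

$(P_{\rm sto})$ minimize over all $x\in\mathcal N$ the functional
$$l(Ex_0,Ex_T)+E\sum_{t=1}^T L_t(\omega,x_{t-1},\Delta x_t),$$

where $\Delta x_t=x_t-x_{t-1}$. They describe the choice of $\mathcal L^\infty$ as mainly technical, remark that other spaces $\mathcal L^q$ would serve for their sufficient conditions, and give the passage to continuous time as one motive. They also observe that the multipliers are *latent*: $p_t$ is only $\mathcal G_{t+1}$-measurable, and period $t$ sees just its conditional expectation $E^tp_t$ given $\mathcal G_t$.

Our question is whether the choice of space remains a matter of convenience when the number of periods grows. In which $\mathcal L^q$ is the optimal decision controlled by the data, with a constant that does not deteriorate? We shall see that the gap between $p_t$ and $E^tp_t$ restricts $q$ even in the best behaved problems, and that the restriction can be found exactly.

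To treat long horizons and fine grids together, we introduce a step $h$. Throughout,
$$0<h\le2,\qquad hT\ge1.$$
Put
$$\xi_t:=(\bar x_t,\dot x_t),\qquad \bar x_t:=(x_{t-1}+x_t)/2,\qquad \dot x_t:=\Delta x_t/h, \tag{1.1}$$
and consider

$(P_h)$ minimize over all $x\in\mathcal N$ the functional
$$J(x):=l(Ex_0,Ex_T)+E\sum_{t=1}^T hL_t(\omega,\xi_t).$$

This is $(P_{\rm sto})$ after a linear change of variables in the Lagrangian. The change affects only the way curvature is measured in the following definition.

**DEFINITION 1** Let $\kappa>1$. Either problem is *of class* $\kappa$ if

a) $l:\mathbb R^{2n}\to\mathbb R\cup\{+\infty\}$ is convex, lower semicontinuous and not identically $+\infty$;

b) $L_t(\omega,\xi)$ is finite and $\mathcal G_t$-measurable in $\omega$, and both $L_t-\frac12|\xi|^2$ and $\frac\kappa2|\xi|^2-L_t$ are convex in $\xi\in\mathbb R^{2n}$;

c) $L_t(\cdot,0)$ is summable and $\nabla L_t(\cdot,0)$ is essentially bounded.

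It is *centered* if in addition $l$ attains its minimum at the origin.

Constraints are thus allowed on the expected endpoints only. The bounded recourse and interior feasibility conditions of [10] hold automatically.

**DEFINITION 2** An exponent $q\in[1,\infty]$, with conjugate $q'$, is *admissible* for $\kappa$ if
$$\frac{\kappa-3}{\kappa+1}<\frac2{\sqrt{qq'}}, \tag{1.2}$$
the right side being $0$ for $q=1$ and $q=\infty$.

For $\kappa<3$ every exponent is admissible. For $\kappa=3$ the condition is $1<q<\infty$. For $\kappa>3$ it is $q_\kappa'<q<q_\kappa$, where
$$q_\kappa:=\frac{2(\kappa+1)}{(\sqrt{\kappa-1}-\sqrt2)^2} \tag{1.3}$$
is the number greater than $2$ that gives equality in (1.2). For instance, $q_9=10$.

Our main result (Theorems 2 and 4) is that the estimate
$$\max_t\|\xi_t\|_q\le C\max_t\|\nabla L_t(\cdot,0)\|_q \tag{1.4}$$
holds for the solutions of all centered problems $(P_h)$ of class $\kappa$, with one constant $C$, *if and only if $q$ is admissible*. For $\kappa>3$ and bounded data there is also a tail bound at the critical exponent itself (Theorem 3). These bounds for bounded data pass to continuous time. For centered problems $(P_{\rm sto})$ of class $\kappa$ and $q=\infty$, the threshold is $2+\sqrt5$ in place of $3$ (Theorem 5).

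In deterministic problems there is no such threshold, essentially because inverses of well-conditioned band matrices decay exponentially [6]. The closest stochastic result known to us is due to Shin, Na and Anitescu [12]. For linear-quadratic problems with finitely many scenarios, and dynamics more general than ours, they prove exponential decay of sensitivity in mean square. That corresponds to the case $q=2$ of Theorem 2. Turnpike properties in other moments are derived in [11] from dissipativity hypotheses, and the value function of the stochastic Bolza problem is studied in [1]. Higher integrability for forward-backward equations on a fixed interval is the subject of [13]. The obstruction found here is of another kind, since it disappears when $hT$ stays bounded. We know of no earlier determination of the range of exponents.

Several ideas are borrowed. The question is modeled on the higher integrability theorem of Meyers [9] for elliptic equations, whose sharp planar form rests on the work of Astala [2]. The quantity $2/\sqrt{qq'}$ is familiar from the theory of $\mathcal L^q$-dissipativity [5]. Section 2 uses the standard Riccati method for random coefficients; cf. [3]. Section 3 follows Burkholder's method of special functions [4], and our function has the same general shape as his. That random linear recursions produce power tails goes back to Kesten [8], and the telescoping argument for Theorem 3 is in the spirit of Goldie [7].

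We write $\mu^t$ for conditional probability given $\mathcal G_t$, an asterisk for the transpose, and
$$c:=(\kappa+1)/2,\qquad s:=(\kappa-1)/2.$$
The letters $C$ and $\gamma$ denote positive constants that depend only on $\kappa$ and $q$. They may change from line to line.

## 2. OPTIMALITY CONDITIONS IN FEEDBACK FORM

For a process $p=(p_0,\dots,p_T)$ with $p_{t-1}$ $\mathcal G_t$-measurable, put
$$\eta_t:=\big((E^tp_t-p_{t-1})/h,\ (E^tp_t+p_{t-1})/2\big).$$
For any $x$ and $p$ one has the product rule
$$h\,\xi_t\cdot\eta_t=x_t\cdot E^tp_t-x_{t-1}\cdot p_{t-1}. \tag{2.1}$$
If $x$ is nonanticipative and both processes are square summable, it follows that
$$E\sum_{t=1}^T h\,\xi_t\cdot\eta_t=E\{x_T\cdot E^Tp_T-x_0\cdot E^0p_0\}. \tag{2.2}$$

Let $(P_h)$ be of class $\kappa$. On the Hilbert space of square summable nonanticipative processes, $J$ is lower semicontinuous and strongly convex, so it has a unique minimizer $x$. The integral term is continuous and differentiable, and the map $x\mapsto(Ex_0,Ex_T)$ is onto. By subdifferential calculus, $x$ is characterized by the existence of $b_0,b_T\in\mathbb R^n$ and a square summable $p$ with
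$$E^0p_0=b_0,\qquad p_T=b_T,\qquad (b_0,-b_T)\in\partial l(Ex_0,Ex_T),\qquad \eta_t=\nabla L_t(\omega,\xi_t). \tag{2.3}$$
Here $-p_{t-1}$ is the gradient of $hL_t$ with respect to $x_{t-1}$. These are the relations of [10, Theorem 4] in our variables.

By Definition 1(b), the map $\xi\mapsto\nabla L_t(\omega,\xi)-c\xi$ has Lipschitz constant $s$. Moreover,
$$|\eta-c\xi|\le s|\xi|\iff \eta=H\xi\ \text{ for a symmetric $H$ with } I\le H\le\kappa I. \tag{2.4}$$
For the forward implication, take $H-cI$ to be a multiple of a reflection or of the identity. This choice can be made a Borel function of $(\xi,\eta)$. Hence a solution of (2.3), or the difference of two solutions, satisfies a linear system
$$\eta_t=H_t\xi_t+g_t\quad(t=1,\dots,T),\qquad E^0p_0=b_0,\qquad p_T=b_T. \tag{2.5}$$
In (2.5) it is always understood that $H_t$ and $g_t$ are $\mathcal G_t$-measurable, that $H_t$ is symmetric with $I\le H_t\le\kappa I$, and that $g_t$ is bounded. Every such system has a square summable solution, being the system (2.3) of a problem with quadratic $L_t$ and linear $l$.

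Write $\xi_t=Ax_{t-1}+B\dot x_t$, where $Az=(z,0)$ and $Bw=(hw/2,w)$. Starting from $P_T=0$, define
$$\begin{gathered}
D_t:=B^*H_tB+hP_t,\qquad K_t:=-D_t^{-1}(B^*H_tA+P_t),\\
F_t:=I+hK_t,\qquad S_t:=A+BK_t,\\
Q_{t-1}:=hS_t^*H_tS_t+F_t^*P_tF_t,\qquad P_{t-1}:=E^{t-1}Q_{t-1}.
\end{gathered} \tag{2.6}$$
Then
$$z\cdot Q_{t-1}z=\min_w\{h(Az+Bw)\cdot H_t(Az+Bw)+(z+hw)\cdot P_t(z+hw)\}. \tag{2.7}$$
The minimum is attained at $w=K_tz$, and the first order condition reads
$$B^*H_tS_t+P_tF_t=0. \tag{2.8}$$

Put $a:=1/h+h/4$ and $a':=1/h-h/4$, so that $a^2-a'^2=1$. For $m\ge0$ and vectors $z_\pm$, completion of the square gives
$$h\Big|\frac{z_++z_-}2\Big|^2+\frac{|z_+-z_-|^2}h=\frac{1+am}{a+m}|z_-|^2-m|z_+|^2+(a+m)\Big|z_+-\frac{a'z_-}{a+m}\Big|^2. \tag{2.9}$$
Accordingly we set $m_T:=0$ and $m_{t-1}:=(1+am_t)/(a+m_t)$. Each backward step multiplies $(1-m_t)/(1+m_t)$ by $(2-h)^2/(2+h)^2\le e^{-2h}$. Therefore
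$$\tanh(h(T-t))\le m_t\le1. \tag{2.10}$$

**PROPOSITION 1** *The matrices $P_t$ and $Q_t$ lie between $m_tI$ and $\kappa m_tI$, and one has $D_t\ge I$ and $|K_t|\le3\kappa$. If $(x,p)$ is a square summable solution of (2.5), then $y_t:=E^tp_t+P_tx_t$ satisfies*
$$y_T=b_T,\qquad y_{t-1}=E^{t-1}\{F_t^*y_t-hS_t^*g_t\}, \tag{2.11}$$
$$x_0=P_0^{-1}(y_0-b_0),\qquad x_t=F_tx_{t-1}+hf_t,\qquad f_t:=D_t^{-1}(y_t-B^*g_t), \tag{2.12}$$
$$|\xi_t|+|\eta_t|\le C(|x_{t-1}|+|y_t|+|g_t|). \tag{2.13}$$

*Proof.* The bounds on $P_t$ and $Q_t$ follow by backward induction from (2.7) and (2.9). Those on $D_t$ and $K_t$ follow from $I\le B^*B\le2I$.

Since $B^*\eta_t=E^tp_t$, the system gives $y_t=D_t(\dot x_t-K_tx_{t-1})+B^*g_t$. This proves (2.12). It also gives $\xi_t=S_tx_{t-1}+Bf_t$, and hence (2.13).

By (2.8) we now have
$$hS_t^*H_t\xi_t+F_t^*P_tx_t=Q_{t-1}x_{t-1}.$$
The rule (2.1), applied with $(z,F_tz)$ in place of $(x_{t-1},x_t)$, gives
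$$hS_t^*\eta_t=F_t^*E^tp_t-p_{t-1}. \tag{2.14}$$
Together these yield $p_{t-1}+Q_{t-1}x_{t-1}=F_t^*y_t-hS_t^*g_t$. Applying $E^{t-1}$, we get (2.11). □

Taking $g_t=\nabla L_t(\cdot,0)$, we see that the minimizer of $J$ and its multiplier are bounded. Every problem of class $\kappa$ therefore has a unique solution in $\mathcal N$. What is at issue is the size of that solution.

## 3. PROPAGATION OF A DISTURBANCE

By Proposition 1, everything depends on the random products
$$\Phi_{u,t}:=F_uF_{u-1}\cdots F_{t+1}\quad(t<u),\qquad\Phi_{t,t}:=I.$$
The trivial bound $|\Phi_{u,t}|\le e^{3\kappa h(u-t)}$ is adequate only while $hT$ stays bounded.

**THEOREM 1** *Let $z:\Omega\to\mathbb R^n$ be bounded and $\mathcal G_t$-measurable.*

a) *If $\kappa>3$, then for every $\lambda>0$*
$$\mu^t\{\max_{u\ge t}|\Phi_{u,t}z|>\lambda\}\le C(|z|/\lambda)^{q_\kappa}. \tag{3.1}$$

b) *If $q$ is admissible, or if $1\le q\le2$, then for $u\ge t$*
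$$\|\Phi_{u,t}z\|_q\le Ce^{-\gamma h(u-t)}\|z\|_q. \tag{3.2}$$

The role of latency is visible in (2.6). Along $x_t=F_tx_{t-1}$, the quantity $x_t\cdot P_tx_t$ is at most $x_{t-1}\cdot Q_{t-1}x_{t-1}$. If $Q_{t-1}$ were equal to its conditional expectation $P_{t-1}$, this would give decay on every path, whatever the value of $\kappa$. In general the quantity can rise when new information arrives.

We shall construct a function of state and multiplier that decreases within each period and is concave in the multiplier, so that new information cannot raise it on average. For $X,v\in\mathbb R^n$ and $M\ge|X|$, let
$$R(X,v):=s^2|X|^2-|v|^2,\qquad U(M,X,v):=M^{q-1}\Big(sM-\sqrt{s^2M^2-R(X,v)}\Big). \tag{3.3}$$
Both functions are concave in $v$. The next proposition, which is deterministic, is the source of the exponent (1.3).

**PROPOSITION 2** *Let $\beta>0$ and $0\le\rho<1$. Suppose the vectors $X_\pm,v_\pm$ and the numbers $R_\pm:=R(X_\pm,v_\pm)$ satisfy $R_+\ge0$ and*
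$$R_--R_+\ge\frac\beta2W,\qquad W:=\frac{(s|X_+-\rho X_-|+|v_+-\rho v_-|)^2}{1-\rho^2}. \tag{3.4}$$
*Let $M_-\ge|X_-|$ and $M_+:=\max\{M_-,|X_+|\}$. Then:*

a) $R_++\frac12\beta s^2M_+^2\le R_-+\frac12\beta s^2M_-^2$;

b) *if $q>2$ and $1-\beta=2\sqrt{q-1}/q$, then $U(M_+,X_+,v_+)\le U(M_-,X_-,v_-)$;*

c) *if $\beta>1$, then $|X_+|\le(1-\varepsilon(1-\rho))|X_-|$, where $\varepsilon>0$ depends only on $\beta$.*

*Proof.* If $M_+=M_-$, then (a) and (b) follow from $R_+\le R_-$. Suppose that $M_+=|X_+|>M_-$. Then $M_->0$, since otherwise (3.4) would force $X_+=0$. Put
$$V_\pm:=\sqrt{s^2M_\pm^2-R_\pm},\qquad\sigma_\pm:=sM_\pm+V_\pm.$$
We have $|v_+|=V_+>V_-\ge|v_-|$, and so
$$s|X_+-\rho X_-|+|v_+-\rho v_-|\ge\sigma_+-\rho\sigma_->0.$$
The identity $(\sigma_+-\rho\sigma_-)^2=(1-\rho^2)(\sigma_+^2-\sigma_-^2)+(\rho\sigma_+-\sigma_-)^2$ now gives
$$W\ge\sigma_+^2-\sigma_-^2\ge s^2(M_+^2-M_-^2). \tag{3.5}$$
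This proves (a).

For $\sigma_-\le\sigma\le\sigma_+$, define
$$\psi(\sigma):=\big[R_--\tfrac12\beta(\sigma^2-\sigma_-^2)\big]/\sigma.$$
Note that $R_\pm/\sigma_\pm=sM_\pm-V_\pm$. By (3.4) and (3.5), $\psi$ is nonnegative and
$$\begin{aligned}
\psi(\sigma_-)&=sM_--V_-,&\sigma_-+\psi(\sigma_-)&=2sM_-,\\
\psi(\sigma_+)&\ge sM_+-V_+\ge0,&\qquad\sigma_++\psi(\sigma_+)&\ge2sM_+.
\end{aligned} \tag{3.6}$$
With $w:=\psi/\sigma$ we have $\psi'=-w-\beta$, and hence
$$\frac d{d\sigma}\big[(\sigma+\psi)^{q-1}\psi\big]=-\sigma(\sigma+\psi)^{q-2}\big[qw^2-(q(1-\beta)-2)w+\beta\big].$$
Under the hypothesis of (b), $q\beta=(\sqrt{q-1}-1)^2$ and $q(1-\beta)-2=2\sqrt{q\beta}$. The last bracket is then $(\sqrt q\,w-\sqrt\beta)^2$. So $(\sigma+\psi)^{q-1}\psi$ is nonincreasing, and (b) follows from (3.6).

If $\beta\ge1$, then $\sigma+\psi$ is nonincreasing, and (3.6) contradicts $M_+>M_-$. Taking $M_-=|X_-|$, we conclude that
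$$\beta\ge1\ \Rightarrow\ |X_+|\le|X_-|. \tag{3.7}$$

For (c), choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)^2\beta-8\varepsilon\ge1$. Put $\theta:=1-\varepsilon(1-\rho)>\rho$, and suppose that $|X_+|>\theta|X_-|$. Then $W\ge\frac12(1-\varepsilon)^2(1-\rho)R_-$, so that
$$(1-\theta^2)R_-\le4\varepsilon(1-\varepsilon)^{-2}W.$$
Replace $(X_-,v_-,\rho)$ by $(\theta X_-,\theta v_-,\rho/\theta)$. This changes $R_-$ to $\theta^2R_-$. It changes $W$ to some $W'\le(1-\varepsilon)^{-2}W$, because
$$1-\rho^2/\theta^2\ge\theta^2-\rho^2\ge(1-\varepsilon)^2(1-\rho^2).$$
By the choice of $\varepsilon$, we get $\theta^2R_--R_+\ge W'/2$. Then (3.7) gives $|X_+|\le\theta|X_-|$, a contradiction. □

*Proof of Theorem 1* Denote the starting time by $t_0$, and let $T_1$ be the last index with $h(T-T_1)\ge1$. For $t\ge T_1$ we have $|\Phi_{u,t}|\le e^{9\kappa}$. It is therefore enough to consider times $t_0\le t\le T_1$, for which $\tanh1\le m_t\le1$.

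Put $x_t:=\Phi_{t,t_0}z$ and $p_t:=-Q_tx_t$, so that $E^tp_t=-P_tx_t$. By (2.6), (2.8) and (2.14), both $B^*$ and $S_t^*$ annihilate $\eta_t-H_t\xi_t$. The ranges of $B$ and $S_t$ span $\mathbb R^{2n}$, so $\eta_t=H_t\xi_t$ for $t>t_0$. Since $c^2-s^2=\kappa$, (2.4) gives
$$\kappa|\xi_t|^2+|\eta_t|^2\le2c\,\xi_t\cdot\eta_t. \tag{3.8}$$

We rescale the state and the multiplier in opposite ways:
$$X_t:=\sqrt{m_t}\,x_t,\qquad v_t:=cX_t+p_t/\sqrt{m_t}=(cI-Q_t/m_t)X_t.$$
By Proposition 1, $|v_t|\le s|X_t|$. Fix $t>t_0$ and put
$$(X_-,v_-):=(X_{t-1},v_{t-1}),\qquad(X_+,v_+):=(X_t,E^tv_t),\qquad Y_\pm:=v_\pm-cX_\pm.$$
Then $R_\pm=-\kappa|X_\pm|^2-2cX_\pm\cdot Y_\pm-|Y_\pm|^2\ge0$. We shall verify (3.4).

Apply (2.9) to $(x_{t-1},x_t)$ with $m=m_t$, and to $(p_{t-1},E^tp_t)$ with $m=1/m_t$. In the second case the coefficient of $|z_-|^2$ is $1/m_{t-1}$. The result is
$$\begin{aligned}
h|\xi_t|^2&=|X_-|^2-|X_+|^2+N|d|^2,&\qquad d&:=X_+-\rho X_-,\\
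h|\eta_t|^2&=|Y_-|^2-|Y_+|^2+N'|d'|^2,&d'&:=Y_+-\rho Y_-,
\end{aligned}$$
where $N:=1+a/m_t$, $N':=1+am_t$ and $\rho:=a'/\sqrt{NN'}$. From $NN'=N+N'+a'^2\ge(1+a)^2$ and $m_t\le1$ we obtain
$$1/N+1/N'=1-\rho^2,\qquad N\ge N',\qquad\rho\le\frac{2-h}{2+h}\le1-\frac h2. \tag{3.9}$$
Substituting in (3.8) and using (2.1), we find
$$R_--R_+\ge\kappa N|d|^2+N'|d'|^2.$$
On the other hand, $v_+-\rho v_-=cd+d'$ and $s+c=\kappa$. The Cauchy–Schwarz inequality and (3.9) give
$$(1-\rho^2)W\le(\kappa|d|+|d'|)^2\le\Big(\frac\kappa N+\frac1{N'}\Big)(R_--R_+)\le c(1-\rho^2)(R_--R_+).$$
Thus (3.4) holds with
$$\beta=\frac4{\kappa+1},\qquad\text{that is,}\qquad1-\beta=\frac{\kappa-3}{\kappa+1}. \tag{3.10}$$

To prove (a), take $q=q_\kappa$ and $\delta:=\beta s^2/2$, and define
$$M_t:=\max_{t_0\le u\le t}|X_u|,\qquad R_t:=R(X_t,E^tv_t),\qquad U_t:=U(M_t,X_t,E^tv_t).$$
By Proposition 2(b) and Jensen's inequality,
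$$E^{t-1}U_t\le E^{t-1}U(M_{t-1},X_{t-1},v_{t-1})\le U_{t-1}.$$
So $U_t$ is a supermartingale. By Proposition 2(a), the same argument applies to $R_t+\delta M_t^2$. Furthermore,
$$0\le M_t^{q-2}R_t\le2sU_t,\qquad U_{t_0}\le s|z|^q,\qquad M_t\le\Theta M_{t-1},$$
where $\Theta^2:=1+2/\beta$. The last inequality comes from Proposition 2(a) and $R_-\le s^2M_-^2$.

Work on the $\mathcal G_{t_0}$-measurable event $\{|z|\le\lambda\}$. Let $\Omega':=\{M_{T_1}>\lambda\}$, and on $\Omega'$ let $\tau$ be the first time at which $M_t>\lambda$. Then $M_\tau\le\Theta\lambda$. Optional stopping for the two supermartingales yields
$$\begin{aligned}
3\delta\lambda^2\,\mu^{t_0}\{M_{T_1}>2\Theta\lambda\}&\le\delta E^{t_0}\{(M_{T_1}^2-M_\tau^2)1_{\Omega'}\}\le E^{t_0}\{R_\tau1_{\Omega'}\}\\
&\le2s\lambda^{2-q}E^{t_0}\{U_\tau1_{\Omega'}\}\le2s^2\lambda^{2-q}|z|^q.
\end{aligned}$$
On $\{|z|>\lambda\}$ the same probability is trivially at most $(|z|/\lambda)^q$. Since $|x_t|\le C|X_t|$, this proves (a).

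For (b), note that $|x_{t-1}|^2\le2|\xi_t|^2$. By (2.6),
$$E^{t-1}\{x_t\cdot P_tx_t\}\le\Big(1-\frac h{2\kappa}\Big)x_{t-1}\cdot P_{t-1}x_{t-1},$$
and consequently
$$E^{t_0}|x_t|^2\le Ce^{-h(t-t_0)/(2\kappa)}|z|^2. \tag{3.11}$$
This gives (3.2) for $1\le q\le2$, by Jensen's inequality.

If $2<q<\infty$ is admissible, we may increase $\kappa$, if necessary, so that $\kappa>3$ and $q<q_\kappa$. Fix $q_1\in(q,q_\kappa)$. By (a), $E^{t_0}|x_t|^{q_1}\le C|z|^{q_1}$. Hölder's inequality between this bound and (3.11) gives (3.2).

If $q=\infty$ is admissible, then $\beta>1$ in (3.10). Proposition 2(c) and (3.9) give $|X_t|\le(1-\varepsilon h/2)|X_{t-1}|$, and (3.2) follows. □

## 4. SUFFICIENT CONDITIONS FOR UNIFORM ESTIMATES

Since $l$ can couple the two ends of the horizon, the appropriate distance between times is
$$\operatorname{dist}(t,u):=\min\{|t-u|,\ T-|t-u|\}.$$

**THEOREM 2** *Consider two problems $(P_h)$ of class $\kappa$ that differ only in their Lagrangians $L_t$ and $L_t'$. Let $(\xi,\eta)$ and $(\xi',\eta')$ correspond to their solutions and multipliers, and put $g_t:=\nabla L_t(\cdot,\xi_t')-\nabla L_t'(\cdot,\xi_t')$. If $q$ is admissible, then*
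$$\|\xi_t-\xi_t'\|_q+\|\eta_t-\eta_t'\|_q\le C\|g_t\|_q+C\sum_{u=1}^The^{-\gamma h\operatorname{dist}(t,u)}\|g_u\|_q. \tag{4.1}$$
*In particular, for admissible $q$ the estimate (1.4) holds in every centered problem $(P_h)$ of class $\kappa$, and so does the same estimate for $\eta_t$.*

The vectors $x_{t-1}$ and $x_t$ are bounded by $\sqrt2|\xi_t|$, while $p_{t-1}$ and $E^tp_t$ are bounded by $\sqrt2|\eta_t|$. The theorem therefore covers the states, the velocities and the latent multipliers. Its constants do not depend on $l$.

*Proof of Theorem 2* Consider first any solution of (2.5). By (2.11),
$$y_t=E^t\Big\{\Phi_{T,t}^*b_T-\sum_{u>t}h\,\Phi_{u-1,t}^*S_u^*g_u\Big\}.$$
The exponent $q'$ is admissible along with $q$. Pairing $y_t$ with bounded $\mathcal G_t$-measurable functions and using (3.2) for $q'$, we get
$$\|y_t\|_q\le Ce^{-\gamma h(T-t)}|b_T|+C\sum_{u>t}he^{-\gamma h(u-t)}\|g_u\|_q. \tag{4.2}$$
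By (2.12), $x_t=\Phi_{t,0}x_0+\sum_{1\le u\le t}h\Phi_{t,u}f_u$. We use (3.2) for $q$, the bound $P_0\ge(\tanh1)I$, and (4.2). After decreasing $\gamma$, we obtain
$$\|x_t\|_q+\|y_t\|_q\le C\Big[e^{-\gamma ht}|b_0|+e^{-\gamma h(T-t)}|b_T|+\sum_uhe^{-\gamma h|t-u|}\|g_u\|_q\Big]. \tag{4.3}$$

Now let $(x,p)$ denote the difference of the two optimal pairs. It solves a system (2.5) with the stated $g_t$. The monotonicity of $\partial l$ gives
$$b_0\cdot Ex_0-b_T\cdot Ex_T\ge0. \tag{4.4}$$
Write $(x,p)=(x^g,p^g)+(x^b,p^b)$, where the first pair solves (2.5) with zero boundary values and the second solves it with $g=0$. By (2.2),
$$b_T\cdot Ex_T^b-b_0\cdot Ex_0^b=E\sum_th\,\eta_t^b\cdot H_t^{-1}\eta_t^b\ge\kappa^{-1}\sum_th|E\eta_t^b|^2.$$
The sequence $Ep_t^b$ runs from $b_0$ to $b_T$. Summing (2.9) along it with $m=m_t$ shows that the last sum is at least $m_0|b_0|^2$. By reversal of time, it is also at least $m_0|b_T|^2$. In view of (4.4),
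$$\frac{m_0}{2\kappa}\big(|b_0|^2+|b_T|^2\big)\le b_0\cdot Ex_0^g-b_T\cdot Ex_T^g.$$
Applying (4.3) to $x^g$, we deduce that
$$|b_0|+|b_T|\le C\sum_uhe^{-\gamma h\operatorname{dist}(0,u)}\|g_u\|_q.$$
Insert this in (4.3), and use (2.13) and the triangle inequality for $\operatorname{dist}$. The result is (4.1).

For a centered problem, take $L_t'=\frac12|\xi|^2$. The corresponding solution and multiplier vanish, and (4.1) gives the last assertion. □

For bounded data, a weaker estimate survives at the critical exponent. It controls the whole trajectory at once.

**THEOREM 3** *Let $(P_h)$ be centered and of class $\kappa>3$, with $|\nabla L_t(\cdot,0)|\le1$ for all $t$. Then for every $\lambda>0$*
$$\mu\{\max_t(|\xi_t|+|\eta_t|)>\lambda\}\le C\,hT\,\lambda^{-q_\kappa}. \tag{4.5}$$

*Proof of Theorem 3* Write $q=q_\kappa$, and use (2.5) with $g_t=\nabla L_t(\cdot,0)$. Theorem 2 with exponent $2$ gives $|b_0|+|b_T|\le C$. Estimate (4.2) holds in $\mathcal L^\infty$ for every $\kappa$, since it then needs (3.2) only with exponent $1$. Hence $y_t$, $f_t$ and $x_0$ are bounded by $C$. By (2.13), it suffices to prove (4.5) for $\max_t|x_t|$.

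Introduce the random seminorms $\Psi_t(z):=\max_{u\ge t}|\Phi_{u,t}z|$, and put
$$Z_t:=\max\{|x_0|,\dots,|x_{t-1}|,\Psi_t(x_t)\}.$$
Then $Z_T=\max_t|x_t|$. Also $Z_{t-1}$ is given by the same formula as $Z_t$, with $x_t$ replaced by $F_tx_{t-1}=x_t-hf_t$.

Let $\chi$ equal $0$ on $[0,\lambda]$ and $1$ on $[2\lambda,\infty)$, and let it be affine in between. If $\chi(Z_t)>\chi(Z_{t-1})$, then $Z_t=\Psi_t(x_t)>\lambda$. Therefore
$$\chi(Z_t)-\chi(Z_{t-1})\le(h/\lambda)\Psi_t(f_t)1_{\Omega_t},\qquad\Omega_t:=\{\Psi_t(x_t)>\lambda\}.$$
Applying (3.1) first to $f_t$ and then to $x_t$, we have
$$E^t\{\Psi_t(f_t)1_{\Omega_t}\}\le\int_0^\infty\min\{Cw^{-q},\mu^t(\Omega_t)\}\,dw\le C\mu^t(\Omega_t)^{1-1/q}\le C(|x_t|/\lambda)^{q-1}.$$
The exponent $\max\{2,q-1\}$ is admissible, so $E|x_t|^{q-1}\le C$ by Theorem 2. Also $E\chi(Z_0)\le C\lambda^{-q}$ by (3.1). Summation over $t$ gives
$$\mu\{Z_T\ge2\lambda\}\le E\chi(Z_T)\le C(1+hT)\lambda^{-q}.\qquad\square$$

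Because the constants are independent of $h$, the estimates pass to continuous time. Let $(\mathcal F_u)_{0\le u\le\mathcal T}$ be a filtration, with $\mathcal T\ge2$. Let $l$ be as in a centered problem. Let $L(u,\omega,\xi)$ be finite and progressively measurable in $(u,\omega)$, with the two convexity properties of Definition 1(b). Assume that $L(u,\omega,0)=0$ and $|\nabla L(u,\omega,0)|\le1$.

**COROLLARY** *Under these assumptions, let $x$ minimize*
$$\mathcal J(x):=l(Ex(0),Ex(\mathcal T))+E\int_0^{\mathcal T}L(u,\omega,x(u),\dot x(u))\,du$$
*over the adapted elements of $\mathcal L^2(\Omega;H^1([0,\mathcal T];\mathbb R^n))$. Then $\sup_u\|x(u)\|_q\le C$ for every admissible $q$. If $\kappa>3$, then $\mu\{\max_u|x(u)|>\lambda\}\le C\mathcal T\lambda^{-q_\kappa}$.*

*Proof* Put $\delta=\mathcal T/T$, $\mathcal G_t=\mathcal F_{t\delta}$ and $h=2\tanh(\delta/2)$. On the $t$-th subinterval, join $x_{t-1}$ to $x_t$ by the solution of $\ddot x=x$. The integral of $|x|^2+|\dot x|^2$ along this arc is exactly $h|\xi_t|^2$. Define $hL_t(\omega,\xi_t)$ as the integral of $L$ along the arc. For large $T$ this gives a centered problem $(P_h)$ of class $\kappa$, with $|\nabla L_t(\cdot,0)|\le\sqrt{\delta/h}\le2$. Let $x^T$ be its interpolated solution.

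The interpolants of $x$ have the same endpoints as $x$ and converge to it in norm. Hence $\limsup\mathcal J(x^T)\le\mathcal J(x)$, and the sequence $x^T$ is bounded. Its weak cluster points are adapted, since they are continuous, $x^T(0)$ is $\mathcal F_0$-measurable, and $x^T$ anticipates by at most $\delta$. By lower semicontinuity and uniqueness of the minimizer, $x^T\to x$ weakly.

The functional $\mathcal J-\frac12\|\cdot\|^2$ is also weakly lower semicontinuous, so the convergence is strong. A subsequence then converges uniformly on $[0,\mathcal T]$, almost surely. On the $t$-th subinterval, $|x^T(u)|$ is at most the larger of its two endpoint values. Theorems 2 and 3 and Fatou's lemma complete the proof. □

## 5. NECESSARY CONDITIONS FOR UNIFORM ESTIMATES

Call a problem *elementary* if $n=1$, $l=0$ and $L_t=\frac12\xi\cdot H_t\xi+g_t\cdot\xi$.

**THEOREM 4** a) *If $q$ is not admissible, there is no constant $C$ for which (1.4) holds in all elementary problems $(P_h)$ of class $\kappa$.*

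b) *If $\kappa>3$, the exponent $q_\kappa$ in (4.5) cannot be replaced by a larger one, even for elementary problems.*

The extremal example has a single source of randomness, a geometric time $\tau$. The running cost is $\frac12(\bar x^2+\dot x^2)$, with a surcharge $\frac14(\kappa-1)(\dot x-\bar x)^2$ that lapses at time $\tau$. As long as the surcharge lasts, it is optimal to let the state grow exponentially.

*Proof of Theorem 4* Suppose first that $\kappa>3$. Define $0<\nu<1<\nu'$ by
$$\nu\nu'=1,\qquad\nu+\nu'=\frac{2(\kappa+1)}{\kappa-3}=\frac{2c}{s-1}. \tag{5.1}$$
Then $q_\kappa=1+\nu'/\nu$. For $h<2/\nu'$, put
$$r:=\frac{2+h\nu}{2-h\nu},\qquad r':=\frac{2+h\nu'}{2-h\nu'},\qquad r_0:=\frac{2-h}{2+h},\qquad\pi:=\frac1{rr'}.$$
We have $\pi=r^{-q(h)}$, where $q(h):=1+\log r'/\log r$ tends to $q_\kappa$ as $h\to0$.

Let $\tau$ take values in $\{1,2,\dots\}$, with $\mu\{\tau>t\}=\pi^t$. Let $\mathcal G_t$ be generated by $\min\{\tau,t+1\}$. Starting from $x_0^\circ=1$, set
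$$\begin{aligned}
H_t&=\begin{pmatrix}c&-s\\-s&c\end{pmatrix},&x_t^\circ&=rx_{t-1}^\circ&&\text{if }t<\tau,\\
H_t&=I,&x_t^\circ&=r_0x_{t-1}^\circ&&\text{if }t\ge\tau.
\end{aligned}$$
For a constant $k$ to be chosen, put
$$p_t^\circ:=-x_t^\circ+kr^t1_{\{t+1<\tau\}},\qquad\text{so that}\qquad E^tp_t^\circ=-x_t^\circ+k\pi r^t1_{\{t<\tau\}}.$$
On $\{t\ge\tau\}$ we have $\xi_t^\circ=\eta_t^\circ=\bar x_t^\circ(1,-1)$. On $\{t<\tau\}$,
$$\xi_t^\circ=\bar x_t^\circ(1,\nu),\qquad\eta_t^\circ=\bar x_t^\circ(-\nu-k'\nu',\ k'-1),\qquad k':=k\,\frac{1+1/r'}{1+r}.$$
Choose $k$ so that $k'=1+c\nu-s$. By (5.1), $-\nu-k'\nu'=c-s\nu$. Thus $\eta_t^\circ=H_t\xi_t^\circ$ for all $t\ge1$.

We next cut off the horizon. Put $b:=Ep_0^\circ$, and consider the elementary problem on $0,\dots,T$ with these $H_t$, with $g_1=(b/h)(1,-h/2)$, and with $g_t=0$ for $t>1$. Its linear term is $b\,x_0$, which can equally be regarded as an endpoint cost. So its solution $x$, with a suitable multiplier, satisfies (2.5) with $g=0$, $b_0=b$ and $b_T=0$. Applying (2.2) to the difference of this pair and $(x^\circ,p^\circ)$, we get
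$$\sum_th\|\xi_t-\xi_t^\circ\|_2^2\le\sqrt2\,\|\xi_T-\xi_T^\circ\|_2\,\|E^Tp_T^\circ\|_2.$$
Hence $\|\xi_t-\xi_t^\circ\|_2\le(\sqrt2/h)\|E^Tp_T^\circ\|_2$ for all $t\le T$. The right side decays geometrically in $T$, because $|E^Tp_T^\circ|\le(1+|k|)|x_T^\circ|$ and
$$E|x_T^\circ|^2\le(T+1)\max\{\pi r^2,r_0^2\}^T,\qquad\pi r^2=r/r'<1.$$
The event $\{\tau>i\}$ is an atom of $\mathcal G_i$ of probability $\pi^i$. There is therefore an integer $j$ such that, for $T=ji$ and $i$ large, $|\xi_i-\xi_i^\circ|\le1$ on this atom. For these horizons,
$$\mu\{|\xi_i|\ge r^{i-1}/2\}\ge r^{-iq(h)}, \tag{5.2}$$
while the data $g_1$ do not depend on $i$.

Given $q_\kappa<q\le\infty$, fix $h$ with $q(h)<q$. Then (5.2) shows that $\|\xi_i\|_q\to\infty$, so (1.4) fails. After $g_1$ is rescaled, (5.2) also proves (b), since $hT$ grows only linearly in $i$.

Suppose next that $q'>q_\kappa$. Use the same example with $q(h)<q'$. If $\xi'$ belongs to the solution for the same $H_t$ and other data $g'$, the first order conditions give
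$$E\sum_tg_t\cdot\xi_t'=-E\sum_t\xi_t\cdot H_t\xi_t'=E\sum_tg_t'\cdot\xi_t.$$
Take $g_t'=0$ for $t\ne i$. Choose a $\mathcal G_i$-measurable $g_i'$ with $\|g_i'\|_q=1$ and $E\{g_i'\cdot\xi_i\}=\|\xi_i\|_{q'}$. Then $|g_1|\,\|\xi_1'\|_q\ge\|\xi_i\|_{q'}\to\infty$, and (1.4) fails again.

We have now proved (a) whenever the left side of (1.2) strictly exceeds the right. Suppose the two sides are equal and (1.4) holds for elementary problems of class $\kappa$, with constant $C$. Consider an elementary problem of class $\kappa+1/(2C)$, with data $H_t',g_t$ and solution $x$. Obtain $H_t$ from $H_t'$ by cutting off the eigenvalues at $\kappa$. Then $x$ also solves the elementary problem with data $H_t$ and $g_t+(H_t'-H_t)\xi_t$. Hence
$$\max_t\|\xi_t\|_q\le C\max_t\|g_t\|_q+\tfrac12\max_t\|\xi_t\|_q.$$
So (1.4) holds with constant $2C$ in the larger class, contrary to what has already been shown. □

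## 6. THE PROBLEM IN ITS ORIGINAL VARIABLES

The map $(\bar x_t,\dot x_t)\mapsto(x_{t-1},\dot x_t)$ has its singular values in $[e^{-h/4},e^{h/4}]$. A Lagrangian of class $\kappa$ in either set of variables is therefore of class $e^h\kappa$ in the other, after multiplication by $e^{h/2}$. The distinction vanishes as $h\to0$. At unit step it matters, but the threshold for boundedness can still be found exactly.

**THEOREM 5** *There is a constant $C$ such that*
$$\max_t\|x_t\|_\infty\le C\max_t\|\nabla L_t(\cdot,0)\|_\infty \tag{6.1}$$
*for the solutions of all centered problems $(P_{\rm sto})$ of class $\kappa$, whatever the horizon, the dimension and the nest of σ-fields, if and only if $\kappa<2+\sqrt5$.*

*Proof of Theorem 5* Let $\varphi:=(1+\sqrt5)/2$, so that $2+\sqrt5=1+2\varphi$. Put $\zeta_t:=(x_{t-1},\Delta x_t)$.

Suppose that $\kappa<1+2\varphi$. By (2.4), we can replace $L_t$ by $\frac12\zeta\cdot\hat H_t\zeta+\nabla L_t(\cdot,0)\cdot\zeta$, with $I\le\hat H_t\le\kappa I$, without changing the gradient at the solution. The solution is then unchanged as well. After multiplication by $e^{1/2}$, we have a problem $(P_1)$ of class $e\kappa$, whose Hessians serve as the $H_t$ in (2.5). The proof of Theorem 2 used admissibility only through (3.2) for $q$ and $q'$. The exponent $1$ is always allowed there, so it suffices to prove (3.2) for $q=\infty$.

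Put $\hat P_t:=e^{-1/2}P_t$. By (2.7), $\hat P_t\ge\hat m_tI$, where
$$\hat m_T=0,\qquad\hat m_{t-1}=1+\frac{\hat m_t}{1+\hat m_t}.$$
These numbers increase to $\varphi$ as $T-t\to\infty$. Given $z$, let $z_+=F_tz$, $w=z_+-z$ and $\zeta=(z,w)$. The first order condition in (2.7) says that the second block of $\hat H_t\zeta$ is $-\hat P_tz_+$. Hence
$$\begin{aligned}
2\hat m_t|z_+|^2&\le-2(0,z_+)\cdot\hat H_t\zeta\le2s|z_+||\zeta|-2c\,z_+\cdot w\\
&\le s\big(|z_+|^2+|z|^2+|w|^2\big)-c\big(|z_+|^2+|w|^2-|z|^2\big)\le\kappa|z|^2-|z_+|^2.
\end{aligned}$$
Thus $|F_t|^2\le\kappa/(1+2\hat m_t)$. This is at most a constant less than $1$, except for a number of final periods that depends only on $\kappa$. So (3.2) holds for $q=\infty$, and (6.1) follows.

Suppose that $\kappa>1+2\varphi$, that is, $s>\varphi$. For the Lagrangians $\frac12\zeta\cdot\hat H_t\zeta$, the Euler–Lagrange relation reads
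$$\hat\eta_t:=(E^tp_t-p_{t-1},\ E^tp_t)=\hat H_t\zeta_t.$$
Take $\tau$ and $x^\circ$ as in Section 5, now with $r_0=\varphi^{-2}$ and with $r>1$ and $\pi>0$ still to be chosen. Put
$$p_t^\circ:=-\varphi x_t^\circ-cr^t1_{\{t+1<\tau\}}.$$
On $\{t\ge\tau\}$ we have $\hat\eta_t^\circ=\zeta_t^\circ=x_{t-1}^\circ(1,-1/\varphi)$, and we take $\hat H_t=I$. On $\{t<\tau\}$,
$$\zeta_t^\circ=r^{t-1}(1,\ r-1),\qquad\hat\eta_t^\circ=r^{t-1}\big(\varphi+c-r(\varphi+c\pi),\ -r(\varphi+c\pi)\big).$$
At $r=1$ and $\pi=0$, the ratio $|\hat\eta_t^\circ-c\zeta_t^\circ|/|\zeta_t^\circ|$ equals $\varphi<s$. We can therefore choose $r>1$ and $\pi>0$, with $\pi r^2<1$, so that the ratio stays below $s$. Then (2.4) supplies the matrix $\hat H_t$ on $\{t<\tau\}$.

The cutoff argument of Section 5 applies, with $g_1=(Ep_0^\circ,0)$. It gives solutions that are of order $r^i$ with probability at least $\pi^i$, while the data stay fixed. So (6.1) fails.

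Finally, suppose (6.1) held for $\kappa=1+2\varphi$. Since $\|\zeta_t\|_\infty\le3\max_u\|x_u\|_\infty$, the last paragraph of the proof of Theorem 4 would extend it to the elementary problems of a larger class. This has just been excluded. □
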